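# Unbalanced Cuts in Planar and Bounded-Genus Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minimum size bounded capacity cut (MinSBCC) problem of Hayrapetyan, Kempe, Pál and Svitkina, one must shield as much of a graph as possible from a source, using a cut of capacity at most $B$. We give two polynomial-time approximation schemes for graphs that, with the source included, are planar or have bounded genus. The first obeys the budget exactly and protects a $1-\epsilon$ fraction of the optimal weight. The second protects the full optimal weight and has capacity at most $(1+\epsilon)B$. Both allow directed graphs, node cuts, and arbitrary weights and capacities.

We also prove that, unless FPT = W[1], the problem has no exact polynomial-time algorithm on planar digraphs with unit node weights and capacities written in binary. Under this assumption, the first scheme cannot be made fully polynomial, and bounded treewidth is the exact limit of polynomial-time solvability for the directed unit-weight problem on minor-closed classes.

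## 1 Introduction

Suppose that a fire or an infection starts at a known node, and that we can afford to block only a few edges or nodes. Hayrapetyan et al. [1] formalized this task as MinSBCC. They gave a $(\frac1\lambda,\frac1{1-\lambda})$-bicriteria approximation for general graphs, and an exact algorithm for unit weights and bounded treewidth. Their main open question was what can be achieved when only one criterion may be relaxed.

Their examples of disaster and military containment take place on a map. The graphs that arise there are planar or nearly so, but they have large treewidth. Their Lagrangian method fails to give a single-criterion guarantee even on such graphs, because two consecutive parametric cuts can be far apart. We show how to close this gap. A chain of Lagrangian steps, each of small cost, replaces all the cheap parts of an optimal solution. The few expensive parts are then found by a dynamic program that may cover the surface more than once.

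**Our Results.** The input is a digraph with a source $s$, a sink $t$, integer node weights $w_v\ge0$, and capacities in $\mathbb Z_{\ge0}\cup\{\infty\}$ on arcs and nodes. An undirected edge is a pair of opposite arcs. A *cut* is a set of arcs and nodes other than $s$ whose removal makes $t$ unreachable from $s$. The nodes that remain reachable are *exposed*, and all others are *protected*. Infinite node capacities give MinSBCC itself, and infinite arc capacities give its vaccination version.

Our main result, Theorem 3, concerns graphs of Euler genus at most $g$, with $s$ counted as part of the graph. Let $\mathrm{OPT}$ be the largest weight protected by a cut of capacity at most $B$. For fixed $g$ and $\epsilon$, we find in polynomial time

- a cut of capacity at most $B$ that protects weight at least $(1-\epsilon)\mathrm{OPT}$, and
- a cut of capacity at most $(1+\epsilon)B$ that protects weight at least $\mathrm{OPT}$.

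In the notation of [1], the second is a $(1+\epsilon,1)$-approximation. The first approximates the protected weight. It yields a $(1,1+\epsilon)$-approximation for the exposed weight when the optimum exposes a constant fraction of the total. We do not obtain that ratio when the exposed fraction tends to zero.

Section 2 proves the hardness result, Section 3 develops the algorithms, and Section 4 gives applications.

**Related Work.** For edge cuts in general undirected graphs, Li and Zhang [2] obtained an $(O(\log n),1)$-approximation from Räcke's decomposition [3]. The directed and node versions contain Minimum $k$-Union, for which polynomial ratios are conjectured to be necessary [4].

In planar graphs, the closest result that we know is due to Duan [5]. For the minimum capacity needed to cut a given number of terminals off from a root, he obtains factor $2$ for edge cuts and factor $2\Delta$ for node cuts with degrees at most $\Delta$. Our second scheme improves both to $1+\epsilon$. His algorithm uses the balanced cuts of Garg, Saran and Vazirani [6]. Fox, Klein and Mozes [7] give a scheme for planar bisection that relaxes both cost and balance. Exact algorithms for quotient cuts, which have no hard budget or size constraint, are known in the plane [8] and on surfaces [9].

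Several of our ingredients are borrowed. We use the Lagrangian comparison of [1], Baker's shifting [10], tree–cotree decompositions [11], and the separation of expensive and cheap items from budgeted coverage [12]. Allowing a region to overlap itself is in the spirit of the dynamic program of Shor and Van Wyk [13].

## 2 Hardness in Planar Digraphs

**Theorem 1.** *Unless FPT = W[1], MinSBCC on planar digraphs with unit node weights and binary arc capacities has no polynomial-time algorithm. Nor can its source side be approximated within $1+\epsilon$, with the budget obeyed, in time $F(\epsilon)$ times a fixed polynomial, for any computable $F$.*

**Proof.** We reduce from the problem of satisfying binary constraints on the edges of a $k\times k$ grid, with variables $x_{ij}\in[n]$. It contains Grid Tiling, so it is W[1]-hard with parameter $k$ [14].

Call $\psi:[n]^2\to\mathbb Z$ *supermodular* if
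$$\mu(a,b):=\psi(a,b+1)-\psi(a-1,b+1)-\psi(a,b)+\psi(a-1,b)\ge0$$
for all $a\ge2$ and $b<n$. By telescoping, $\psi(z,z')$ differs from
$$\sum_{a,b}\mu(a,b)\,[\,z\ge a\text{ or }z'\le b\,] \tag{1}$$
by a function of $z$ plus a function of $z'$.

Write $\bar z=n+1-z$. The function $\mathrm{eq}(z,z')=L(z'-\bar z)^2$ is supermodular. We take $L$ larger than the sum of the maximum absolute values of all other couplings used below.

*Cells.* We maintain a left-to-right list of variables. A root cell creates two variables, with zero coupling, and these form the initial list. Every other cell removes two neighbors $p,q$ from the list and puts new variables $y_1,\dots,y_r$ in their place. Its *row* is $(\bar p,y_1,\dots,y_r,\bar q)$, and it has a supermodular coupling on each consecutive pair of the row. The first and last couplings are $\mathrm{eq}$, which vanish exactly when $y_1=p$ and $y_r=q$. We use three operations.

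- To *insert* a free variable between $p$ and $q$, take $r=3$ with zero inner couplings.
- To *drop* a variable, delete it from the list.
- To *impose* a constraint with violation indicator $\varphi(p,q)$, use two cells in succession. The first has $r=2$ and inner coupling $\varphi(y_1,y_2)+2y_1y_2$. The second has $r=3$ and inner couplings $\mathrm{eq}(y_1,y_2)$ and $-2\bar y_2y_3$, and its variable $y_2$ is dropped.

All these couplings are supermodular. When every $\mathrm{eq}$ vanishes, the two cells of a constraint contribute $\varphi(p,q)$ in total.

Process the grid row by row, keeping copies of the two root variables at the ends of the list. Insert $x_{ij}$ immediately to the left of $x_{i-1,j}$, or of the right end if $i=1$. Impose its constraints with $x_{i,j-1}$ and $x_{i-1,j}$ where they exist, and then drop $x_{i-1,j}$.

This creates $m=O(k^2)$ variables, which we now number $y_1,\dots,y_m$ in order of creation. The sum $\Psi(y)$ of all couplings is nonnegative, and it attains zero exactly when the grid instance is satisfiable.

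*The graph.* Each variable has $n$ *item* nodes, one per value. In each cell, number the items of its row $1,\dots,N$, listing those of $p$ and $q$ in reverse order. The cell has a *hub* and a node $[a,b]$ for every $1\le a\le b\le N$, where $[a,a]$ is item $a$. The hub of the root is $s$. The arcs are as follows.

1. Infinite arcs go from $[a,b]$ to $[a-1,b]$ and $[a,b+1]$, where these exist, and from $[1,N]$ to the hub.
2. For each coupling and each term of (1), take the interval from position $a$ of the left variable to position $b$ of the right variable. It has a *penalty* arc of capacity $\mu(a,b)$ to a private leaf.
3. Each item $a$ created by the cell has a *feed* path from the hub through $[a,N],[a,N-1],\dots,[a,a]$. If the item represents value $i$ of $y_j$, every arc on this path has capacity $H_{ji}$.

Apart from the hub and leaves, a cell is a triangular piece of a grid, with its items on the diagonal. It can therefore be drawn in a disk with its items on the boundary in row order. The variables of the list appear along the lower boundary of the drawing so far. Attaching the next disk below $p$ and $q$ reverses their items, as required. Hence the graph is planar. The sink $t$ is isolated.

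For an assignment $y$, let $S_y$ consist of the chosen items and everything reachable from them by infinite arcs. It contains all hubs, and it contains an interval exactly when that interval includes a chosen item. By (1), the penalty arcs leaving $S_y$ have total capacity $\Psi(y)+\sum_j u_j(y_j)$, for computable integer functions $u_j$. Choose an integer $Q\ge1$ with $|u_j|\le Q$ for all $j$, and set
$$M_j=mQ(4n)^{m-j+1},\qquad H_{ji}=M_j+u_j(i),\qquad B=\sum_{j,i}H_{ji}-\sum_jM_j .$$

Consider any finite cut whose source side contains a given hub. Because of the infinite arcs, a feed path from that hub is cut once if its item is on the sink side, and is uncut otherwise. Thus the cut $S_y$ has capacity $B+\Psi(y)$.

Give the items of $y_j$ weight $2^{m-j}$, the private leaves weight $2^m$, and all other nodes weight zero. Then $w(S_y)=K:=2^m-1$.

*Soundness.* Let $S$ be a source side with capacity at most $B$ and weight at most $K$. It contains no private leaf. Suppose that $y_j$ is the first variable that does not have exactly one item in $S$.

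If it has two or more, then $w(S)\ge2^m$, which is impossible. If it has none, the hubs of the cells creating $y_1,\dots,y_j$ still lie in $S$, since each is $s$ or is reached by infinite arcs from an earlier variable. Counting their feed paths, the capacity exceeds $B$ by at least
$$M_j-mQ-\sum_{j'>j}2nM_{j'}\ \ge\ M_j\left(1-\tfrac14-\tfrac23\right)>0 .$$
So $S$ selects an assignment $y$ and contains $S_y$. It pays the same for feed paths as $S_y$, and at least as much for penalty arcs. Hence $\Psi(y)=0$.

Finally, let $N_0$ be the number of nodes, and replace the weight of each node $v$ by $2N_0w_v$ new leaves, reached from $v$ by infinite arcs. A satisfiable instance has a feasible source side with at most $2N_0K+N_0$ nodes. In an unsatisfiable one, every feasible source side has at least $2N_0(K+1)$ nodes. The ratio exceeds $1+2^{-m-1}$, which depends only on $k$. Infinite capacities can be replaced by $B+1$, and the construction takes time $2^{O(k^2)}n^{O(1)}$. ■

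A fully polynomial scheme for the protected weight would solve unit-weight instances exactly, so Theorem 1 excludes it too. The theorem also shows that the treewidth algorithm of [1] is as general as possible in the following sense.

**Corollary 1.** *Assume FPT ≠ W[1]. Directed MinSBCC with unit weights and binary capacities is solvable in polynomial time on a minor-closed class of underlying graphs if and only if the class has bounded treewidth.*

**Proof.** The algorithm is Theorem 3 of [1]. A minor-closed class of unbounded treewidth contains every planar graph [15]. ■

## 3 Bounded Genus

### 3.1 A Normal Form

We may assume that the underlying graph is connected, by adding arcs of capacity zero, and that it is cellularly embedded in a surface of Euler genus $g$ [16]. Give $s$ infinite capacity, and make three changes.

1. Replace each arc $(u,v)$ by a path $u\to a\to e\to b\to v$. The node $e$ receives the capacity of the arc, and $a,b$ have infinite capacity. From now on, only nodes are cut.
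2. For each original node $v\ne s$, add a leaf $v'$ of infinite capacity with an arc $v\to v'$, and move the weight of $v$ to $v'$. The leaf of the sink becomes $t$.
3. Triangulate each face using a ring of dummy nodes and a dummy center. These have weight zero and infinite capacity. The added edges carry no arcs, and each has a dummy endpoint.

Call the resulting simple triangulation $\Gamma$ and its node set $V$. Nodes of finite capacity are pairwise nonadjacent in $\Gamma$.

For $Y\subseteq V\setminus\{s\}$, let $\partial Y$ be the set of nodes outside $Y$ with an arc into $Y$, and let $f(Y)=c(\partial Y)$ be its capacity. Removing $\partial Y$ protects $Y$. Conversely, given a finite cut $R$, the set $Y$ of protected nodes outside $R$ has $\partial Y\subseteq R$ and carries all the protected weight. So we seek sets $Y\ni t$ with small $f(Y)$ and large $w(Y)$.

The function $f$ is submodular, with $f(\emptyset)=0$. In particular, the sets on which it is finite are closed under union and intersection.

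The *closure* of such a set $X$ is the largest minimizer of $f$ among the supersets of $X$. It is found by a minimum cut computation. A closure $U$ is *closed*, meaning that $f(U)$ is finite and every proper superset has larger $f$. For closed $U$, put $S_U=V\setminus(U\cup\partial U)$. We need two facts.

- Every node of $S_U$ is reachable from $s$ within $S_U$.
- Every node of $\partial U$ has a neighbor in $S_U$.

In either case, the offending nodes could otherwise be added to $U$ without increasing $f$.

### 3.2 An Algorithm for Few Regions

For $q,d\ge1$, call a set $A$ *$(q,d)$-compact* if, after each component of $\Gamma[A]$ is contracted in $\Gamma$, the contracted nodes can be covered by $q$ balls of radius $d$. The components themselves may have any size and shape. Let $M$ be the smaller of the total weight and the total finite capacity.

**Theorem 2.** *Given a closed set $U$, we can compute a list of supersets of $U$ with the following property. For every $(q,d)$-compact $A$ with $f(A)<\infty$, some listed set $Y$ satisfies*
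$$f(Y)\le f(U\cup A),\qquad w(Y)\ge w(U\cup A),$$
*and contains $t$ if $A$ does. The time is $n^{O((g+1)qd)}$ times a polynomial in $M$ and the input length.*

**Proof.** A *tile* is a triangle of $\Gamma$ whose corners are labeled *exposed*, *removed* or *safe*, subject to these rules:

- no arc leads from an exposed corner to a safe corner;
- only nodes of finite capacity are removed;
- $s$ is exposed, and all nodes of $U$ are safe.

We run the algorithm twice, the second time also requiring $t$ to be safe.

Assign each node to one incident triangle. The *cost* of a tile is the capacity of the removed corners assigned to its triangle. Its *loss* is the weight of the assigned corners that are not safe.

For every edge, give its two incident triangles opposite signs. Introduce one coordinate for each edge and each labeling of its ends other than safe–safe. The *vector* of a tile is the signed sum of the unit vectors of its labeled sides. Vectors, costs and losses add over multisets of tiles.

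*Soundness.* Take any multiset with vector zero that includes a tile at $s$. Fix a node $v$ and a label other than safe. Two triangles that share an edge at $v$ carry equally many tiles giving $v$ this label, because the coordinates of that edge cancel. So this number is the same on all triangles at $v$.

Let $Y$ be the set of nodes that are never labeled exposed or removed. Then $U\subseteq Y$ and $s\notin Y$. Every node outside $Y$ is counted in the loss.

Now let $(u,v)$ be an arc with $u\notin Y$ and $v\in Y$. Some tile containing this arc gives $u$ a label other than safe. Since $v$ is safe in that tile, the label is removed, so $u$ is counted in the cost. Hence
$$f(Y)\le\text{cost},\qquad w(Y)\ge w(V)-\text{loss}. \tag{2}$$
The algorithm therefore never needs to check whether its tiles overlap.

*The dynamic program.* Fix a spanning tree $F$ of $\Gamma[S_U]$. A *generator* is either a signed unit vector or the following vector associated with a path of $F$ and one of its two sides: sum the exposed–exposed unit vectors of its edges, each with the sign of the triangle on that side. There are $O(|V|^2)$ generators. A *state* is a sum of at most $L$ generators, where $L=O((g+1)qd)$ is large enough for the argument below.

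We build multisets from single tiles by taking unions of two multisets at a time, and require every vector along the way to be a state. The table is indexed by the number of tiles (at most the number of triangles), the state, the loss (at most $w(V)$), and whether a tile at $s$ is present. Each entry stores a multiset of minimum cost. If the total finite capacity is smaller than $w(V)$, we exchange the roles of cost and loss. We output the set $Y$ of each entry that has vector zero and a tile at $s$.

*Completeness.* Label $U\cup A$ safe, its boundary removed, and everything else exposed. This gives one tile per triangle, with total vector zero, cost $f(U\cup A)$ and loss $w(V)-w(U\cup A)$. By (2), it suffices to show that these tiles can be assembled through states.

Partition $V$ into *blocks* of three kinds: components of the safe nodes in $\Gamma$, components of the exposed nodes in $F$, and single removed nodes. This is a partition because all exposed nodes lie in $S_U$.

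Contract the blocks. As centers, take the images of $s$ and of the $q$ centers for $A$. Every node is close to a center:

- A node of $A\cup\partial A$ is within distance $d+1$.
- Any other node of $S_U$ is exposed. Its block contains $s$ or has an $F$-edge to $A\cup\partial A$, so it is within distance $d+2$.
- A node of $\partial U$ has a neighbor in $S_U$, so it is within distance $d+3$.
- Each component of $\Gamma[U]$ lies in one block and has a neighbor outside $U$, so it is within distance $d+4$.

The contracted graph is connected, so its diameter is $O(qd)$. Expand a breadth-first tree of it by spanning trees of the blocks, using $F$ inside exposed blocks. We obtain a spanning tree $\tau$ of $\Gamma$ in which every path consists of $O(qd)$ parts. Each part is a single edge, an exposed path of $F$, or a safe path.

The duals of the edges outside $\tau$ connect all triangles. Choose a rooted spanning tree $\tau^*$ among them. By Euler's formula, only $g$ edges belong to neither tree.

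Let $\Phi$ be the set of triangles descending from some node of $\tau^*$, including that node. Let $\beta$ be the graph of edges having exactly one incident triangle in $\Phi$. Only edges of $\beta$ contribute to the total vector of $\Phi$.

All degrees in $\beta$ are even, and at most $g+1$ of its edges lie outside $\tau$. Deleting those edges leaves a forest with at most $2g+2$ leaves. Split this forest at its branch nodes and at the ends of the deleted edges. The result is $O(g+1)$ paths of $\tau$ whose inner nodes have degree two in $\beta$. Along each such path, $\Phi$ stays on one side. Its safe parts contribute zero, and each other part contributes at most one generator.

So the vector of $\Phi$ is a sum of $O((g+1)qd)$ generators. Since $\tau^*$ has maximum degree three, assembling the tiles from its leaves to its root uses only states. ■

### 3.3 A Greedy Algorithm for the Cheap Regions

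Fix a cost threshold $\gamma\ge0$ and parameters $q,d$.

**Algorithm 1.**

1. Let $U_0$ be the closure of $\emptyset$.
2. Given $U=U_{i-1}$, apply Theorem 2 with parameters $(1,d)$. Among listed sets $Y$ with $f(Y)\le f(U)+\gamma$ and $w(Y)>w(U)$, choose one that minimizes the *ratio*
$$\frac{f(Y)-f(U)}{w(Y)-w(U)} .$$
If there is no such set, go to step 4.
3. Among all $Z$ with $U\subseteq Z\subseteq Y$ and $w(Z)>w(U)$, choose one of minimum ratio $\rho_i$. Let $U_i$ be the closure of $Z$, and return to step 2.
4. Apply Theorem 2 with parameters $(q,d)$ to every $U_i$, and output all the lists.

Step 3 is a standard ratio minimization by minimum cuts. The sets $U_i$ grow strictly, so there are at most $|V|$ rounds. Each $\rho_i$ is nonnegative because $U_{i-1}$ is closed. Write $f_\lambda(X)=f(X)-\lambda w(X)$.

**Lemma 1.** *For every $X$ with $f(X)<\infty$ and every $\lambda\ge\rho_i$,*
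$$f(X\cup U_i)\le f(X\cup U_{i-1})+\gamma,\qquad f_\lambda(X\cup U_i)\le f_\lambda(X\cup U_{i-1}).$$

**Proof.** Use the notation of round $i$, and let $X'=X\cup U$ and $I=X'\cap Z$. We have $f(I)-f(U)\ge\rho_i(w(I)-w(U))$. This follows from the choice of $Z$ if $w(I)>w(U)$, and from closedness otherwise. By submodularity,
$$f(X'\cup Z)-f(X')\le f(Z)-f(I)\le\rho_i\,w(Z\setminus X').$$
The right side is at most $\lambda w(Z\setminus X')$. It is also at most $\rho_i(w(Y)-w(U))\le f(Y)-f(U)\le\gamma$.

Replacing $Z$ by its closure cannot decrease the weight of the union. Nor can it increase the cost, since
$$f(X\cup U_i)-f(X\cup Z)\le f(U_i)-f\big((X\cup Z)\cap U_i\big)\le0. \qquad ■$$

**Lemma 2.** *Let $A,K_1,\dots,K_r$ be disjoint sets of finite cost. Suppose that $A\ni t$ is $(q,d)$-compact, and that each $K_a$ is $(1,d)$-compact with $f(K_a)\le\gamma$. Put*
$$C=f(A)+\sum_a f(K_a),\qquad P=w(A)+\sum_a w(K_a).$$
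*Then Algorithm 1 outputs a set $Y\ni t$ with $f(Y)\le C+\gamma$ and $w(Y)\ge P$.*

**Proof.** By step 4, it suffices to find $i$ such that $A\cup U_i$ satisfies these bounds.

For every $U$ we have $f(U\cup K_a)\le f(U)+\gamma$. By Theorem 2, the algorithm does not stop while some $K_a\setminus U$ has positive weight. Hence there is a first index $i$ with $w(A\cup U_i)\ge P$. If $i=0$, then $f(A\cup U_0)\le f(A)+f(U_0)=f(A)$, and we are done.

Otherwise let $\lambda=\rho_j$ be the largest of $\rho_1,\dots,\rho_i$, and let $U=U_{j-1}$. If $w(K_a\setminus U)>0$, some set considered in round $j$ had ratio at most that of $U\cup K_a$. Therefore $f_\lambda(U\cup K_a)\ge f_\lambda(U)$. If $w(K_a\setminus U)=0$, the same inequality holds by closedness. Submodularity now gives
$$f_\lambda(U\cap K_a)\le f_\lambda(K_a).$$

Let $X=A\cup\bigcup_a(U\cap K_a)$. This is a disjoint union and $f$ is subadditive, so $f_\lambda(X)\le C-\lambda P$. Adding $U_0$ does not increase $f_\lambda$, and by Lemma 1 neither do rounds $1,\dots,i-1$. Since $X\cup U_{i-1}=A\cup U_{i-1}$, we obtain
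$$f(A\cup U_{i-1})\le C-\lambda\big(P-w(A\cup U_{i-1})\big)\le C .$$
By Lemma 1, round $i$ adds at most $\gamma$. ■

### 3.4 The Approximation Schemes

A single removed node can shield many regions, and such sharing can link regions into long chains. We show that these chains can be broken at little loss. The argument relies on the exposed nodes forming a connected set.

**Lemma 3.** *Let $R$ be a finite cut that protects weight $P$, let $h\ge1$ be an integer, and put $d=(g+1)(4h+1)$. For each of the following, there is a family of disjoint $(1,d)$-compact sets, one containing $t$, with*

1. *total cost at most $c(R)$ and total weight at least $(1-\frac1h)P$;*
2. *total cost at most $(1+\frac1h)c(R)$ and total weight $P$.*

**Proof.** Let $S$ be the set of exposed nodes, and call the components of $\Gamma-S-R$ *regions*. Let $H$ be the simple bipartite graph joining each region to the nodes of $R$ adjacent to it in $\Gamma$. For any union $K$ of regions, $\partial K$ lies in its neighborhood in $H$.

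We claim that the cycle space of $H$ has dimension at most $g$. Draw $H$ inside $\Gamma$, using a spanning tree for each region and one edge for each adjacency. The first homology of the surface over $\mathbb Z_2$ has dimension $g$. So if the claim fails, a nonempty subgraph $\beta$ of this drawing is the boundary of a set $\Phi$ of triangles.

Since $S$ is connected and disjoint from $\beta$, the triangles meeting $S$ are either all in $\Phi$ or all outside it. Since the regions are drawn as trees, $\beta$ passes through some $v\in R$. Consecutive edges of $\beta$ around $v$ lead to different regions. The neighbors of $v$ form a cycle with no node of $R$, so every sector between two such edges contains a node of $S$. But these sectors lie alternately inside and outside $\Phi$. This contradiction proves the claim.

Take a breadth-first forest of $H$, ignoring isolated nodes of $R$. Root every tree at a region, and make the region of $t$ a root. The *level* of a region is half its depth. A node of $R$ at depth $2i+1$ has neighbors only in levels $i$ and $i+1$.

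For (1), choose a nonzero residue modulo $h+1$ whose levels have total weight at most $P/h$, and discard those levels. For (2), choose a residue $j$ modulo $h$ such that the nodes of $R$ at depths $2i+1$ with $i\equiv j$ have total capacity at most $c(R)/h$. Split the levels at those depths.

In both cases, we obtain bands of at most $h$ consecutive levels. For each band, consider the subgraph of $H$ induced by its regions and their neighbors. For each component of this subgraph, put the union of its regions in the family.

Such a component consists of subtrees of the forest of depth at most $2h$, joined by at most $g$ further edges. Its diameter is therefore at most $d$. In case (1), each node of $R$ borders at most one member of the family. In case (2), the same holds except at the chosen depths, where a node borders at most two. ■

**Theorem 3.** *Let the input graph, including $s$, have Euler genus at most $g$, for fixed $g$. Suppose that some cut of capacity at most $B$ protects weight $P$. For every $\epsilon\in(0,1)$, we can deterministically find*

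*(a) a cut of capacity at most $B$ that protects weight at least $(1-\epsilon)P$, and*

*(b) a cut of capacity at most $(1+\epsilon)B$ that protects weight at least $P$.*

*The time is $n^{O((g+1)^2/\epsilon^2)}$ times a polynomial in the input length.*

**Proof.** Let $R$ be the given cut in the normal form. Put $h=\lceil5/\epsilon\rceil$ and $q=2h$, and take $d$ from Lemma 3. We try every value of the quantities guessed below, and return the heaviest solution that meets the relevant capacity bound.

(a) If $P=0$, a minimum cut suffices. Otherwise guess the largest weight $\omega$ of a node protected by $R$. Replace each weight by
$$\left\lfloor h|V|\min(w_v,\omega)/\omega\right\rfloor .$$
The total weight is now polynomial. After rescaling, no weight has increased, and $R$ has lost at most $\omega/h\le P/h$.

Apply Lemma 3(1) with these weights. If the family has at most $2h$ members, let $A$ be their union and use Lemma 2 with $\gamma=0$.

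Otherwise consider the $2h$ most expensive members that do not contain $t$, and let $c^*$ be the least of their costs. Discard the two lightest of them. This loses at most a $1/h$ fraction of the weight and saves at least $2c^*$ in cost. Let $A$ be the union of the other $2h-2$ and the member containing $t$.

Guess $\gamma$, which is zero if $c^*=0$ and otherwise the power of two in $[c^*,2c^*)$. All remaining members cost at most $\gamma$. Lemma 2 gives a cut of capacity at most $c(R)-2c^*+\gamma\le B$. In both cases, the protected weight is at least $(1-1/h)^3P\ge(1-\epsilon)P$.

(b) If $c(R)=0$, remove all nodes of capacity zero. Otherwise guess the largest capacity $\kappa$ in $R$. Make all larger capacities infinite, and replace the others by
$$\hat c_v=\left\lceil h|V|c_v/\kappa\right\rceil .$$
The total finite capacity is now polynomial. After rescaling, no capacity has decreased, and that of $R$ has grown by a factor of at most $1+1/h$.

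Apply Lemma 3(2), and guess $\gamma=\lfloor\hat c(R)/h\rfloor$. At most $h+1$ members cost more than $\gamma$. Let $A$ be their union together with the member containing $t$. Lemma 2 gives weight at least $P$ at rounded cost at most $(1+2/h)\hat c(R)$. The true capacity is at most $(1+2/h)(1+1/h)B\le(1+\epsilon)B$. ■

## 4 Applications

### 4.1 Vaccination and Several Outbreaks

Theorem 3 applies directly to the vaccination problem of [1], with no bound on the degrees. It does not rely on splitting nodes into incoming and outgoing copies, a reduction that can destroy planarity.

The theorem also covers any number of sources that lie on a fixed number $r$ of faces of a given embedding, such as a fire entering along a coastline. Place a new node in each of these faces, with arcs to the sources on it, and add a common source with arcs to the new nodes. Make the sources and all new nodes and arcs uncuttable. The Euler genus grows by at most $2r$.

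### 4.2 Few Enclosures and Terminal Quotas

When a best solution has few enclosures, no approximation is needed.

**Corollary 2.** *Fix $g$ and $q$, and consider edge-cut MinSBCC in graphs of Euler genus at most $g$, with either the weights or the capacities written in unary. If the sink side of some optimal cut has at most $q$ weakly connected components, an optimal cut can be found in polynomial time.*

**Proof.** In the normal form, extend the sink side by its leaves, the subdivision nodes of its internal arcs, and the node $b$ of each entering arc. The resulting set $A$ is $(q,1)$-compact and has the same cost and weight as the cut. Apply Theorem 2 with $U$ equal to the closure of $\emptyset$. ■

For the threshold problems of [5], give each terminal weight one and all other nodes weight zero. Searching over $B$ with Theorem 3(b) gives a PTAS for the minimum capacity of an edge or node cut that separates at least $k$ terminals from the root in a bounded-genus graph.

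## 5 Conclusion

On any fixed surface, one can keep either the budget or the protected weight exact and approximate the other arbitrarily well. On planar digraphs with binary capacities, keeping both exact in polynomial time would imply FPT = W[1].

Two questions remain. The first is whether a polynomial-time algorithm that obeys the budget can approximate the exposed weight within $1+\epsilon$ in planar graphs when that weight is a vanishing fraction of the total. By Theorem 1, unless FPT = W[1], the exponent of such a scheme for digraphs must depend on $\epsilon$.

The second concerns exact algorithms. Our reduction uses both directed arcs and capacities of superpolynomial magnitude. It leaves open whether unit-weight planar MinSBCC is solvable in polynomial time for undirected edge cuts, or for capacities written in unary.
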